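\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{Computing Equilibria in Atomic Splittable Congestion Games with Player-Specific Convex Costs:\\ A Dichotomy beyond Polymatroids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Harks and Timmermans compute $\epsilon$-approximate Nash equilibria of atomic splittable congestion games in pseudo-polynomial time when the strategy spaces are polymatroid base polytopes. We determine how far this theorem extends. We allow rational polytopes as strategy spaces, and player-specific costs that are convex, non-decreasing and Lipschitz continuous. Call an edge of a polytope \emph{inverting} if its direction has two nonzero entries of equal sign, and \emph{amplifying} if the absolute value of some nonzero entry is less than the sum of the other absolute values.

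If there are no inverting edges, as on unrelated machines, we give a pseudo-polynomial algorithm whose running time is nearly linear in $1/\epsilon$, and a quasi-polynomial algorithm. If there are no amplifying edges, as for bisubmodular polytopes, we give an algorithm that is polynomial in the input size and $\log(1/\epsilon)$. The last two results use recent fixed-point algorithms. Conversely, suppose that a family of polytopes has edges of both kinds and that its members may be placed freely on the resources. Then the problem is PPAD-hard for a constant $\epsilon$ and player-specific affine costs. In particular, it is hard for every clutter that is not the base family of a matroid.
\end{abstract}

\section{Introduction}
In an atomic splittable congestion game, each of finitely many players spreads her demand over resources whose unit costs grow with their total load. Such games describe routing in communication and freight networks~\cite{ORS,CCS} and competition between firms on several markets~\cite{BGK,HT18}. Equilibria exist when the costs are convex and non-decreasing, but they may be irrational, so one asks for approximate ones. When costs are player-specific, the difficulty of this task depends on the strategy spaces. There are algorithms for polymatroids and hardness results for networks. This paper locates the boundary between the two behaviours. It is determined by the edge directions of the strategy polytopes, and it lies strictly beyond polymatroids.

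\subsection{Related Work}
Our starting point is the theorem of Harks and Timmermans~\cite[Theorem~3.4 and Corollary~3.5]{HT18}. They consider $n$ players, $m$ resources, polymatroid base polytopes with demands at most $\delta$, and non-negative, non-decreasing, convex costs such that the costs and their derivatives are $L$-Lipschitz. They cut the demands into small packets and apply an algorithm of Harks, Klimm and Peis~\cite{HKP}. This gives an $\epsilon$-approximate equilibrium in time
\begin{equation}\label{eq:old}
O\Bigl(nm\Bigl(\frac{\delta}{\rho_{\gcd}}\Bigl\lceil\frac{2m^2L\delta(\delta+1)}{\epsilon}\Bigr\rceil\Bigr)^{3}\Bigr),
\end{equation}
where $\rho_{\gcd}\le1$ is a common divisor of all rank values.

For parallel links with common convex costs, Bhaskar and Lolakapuri~\cite{BL} give algorithms that are exponential in $n$ or in $m$. For player-specific affine costs with positive slopes, exact equilibria can be computed in polynomial time on parallel links~\cite{HT22} and, as Harks~\cite{H26} recently showed, on integral polymatroids. On general networks, Klimm and Warode~\cite{KW} prove PPAD-completeness for player-specific affine costs. Matroids are known to be maximal for the existence of equilibria in unsplittable games~\cite{ARV} and for their uniqueness in splittable games~\cite{HTu,H26}. As in those results, we classify strategy spaces under arbitrary embeddings into the resource set.

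Several of our tools come from elsewhere. Letting players respond to a fixed aggregate goes back to Selten~\cite{Selten}, and the recovery of an equilibrium from its loads by quadratic programming appears in~\cite{BL}, where it is credited to Swamy. Our first algorithm follows the pattern of ascending auctions for gross substitutes~\cite{KC}. Polyhedra whose edge directions have at most two nonzero entries were introduced as \emph{polybasic} by Fujishige et al.~\cite{FMTK}. Relatives of our sensitivity lemma are known for integral polymatroids~\cite{HKP} and for proportional fairness over polytopes with a submodular support function~\cite{JLZ}. Haslebacher~\cite{Has} used $\ell_1$-contractions for a different flow problem, ARRIVAL. Finally, we use as black boxes the algorithm for $\ell_1$-nonexpansive maps of Fan and Kim~\cite{FK} (see also Chen and Daskalakis~\cite{CD}), the quasi-polynomial algorithm for Tarski fixed points~\cite{Tarski}, and the hardness of \textsc{Pure-Circuit}~\cite{DFHM}.

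\subsection{Our Results}
Call a vector $u$ \emph{inverting} if it has two nonzero entries of the same sign. Call it \emph{amplifying} if $0<|u_e|<\sum_{f\ne e}|u_f|$ for some $e$. An edge of a polytope inherits these names from its direction. Edges of polymatroid base polytopes are of neither kind. We show that either kind can be admitted, but not both.

Let $\delta$ bound the $\ell_1$-norm of every strategy and put $\kappa=L\delta^2/\epsilon$. Costs are player-specific, convex, non-decreasing and $L$-Lipschitz. They need not be differentiable or non-negative. Our results are as follows.

\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
Edges & Finding an $\epsilon$-approximate equilibrium & \\
\midrule
none inverting & $O\bigl(\kappa\,n(n+m\log2\kappa)\bigr)$ polynomial-time rounds & Theorem~\ref{thm:ascend}\\
none inverting & quasi-polynomial in the input size and $\log\frac1\epsilon$ & Theorem~\ref{thm:quasi}\\
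none amplifying & polynomial in the input size and $\log\frac1\epsilon$ & Theorem~\ref{thm:poly}\\
both kinds occur & PPAD-hard for constant $\kappa$ and affine costs & Theorem~\ref{thm:hard}\\
\bottomrule
\end{tabular}
\end{center}

Each of the three algorithms covers a strictly larger class of games than~\cite{HT18}, and none has the factor $1/\rho_{\gcd}$. Under the smoothness assumption of~\cite{HT18}, the number of rounds of the first algorithm grows as $\epsilon^{-1/2}\log(1/\epsilon)$, whereas~\eqref{eq:old} grows as $\epsilon^{-3}$.

The last row holds for \emph{every} fixed family of rational polytopes with edges of both kinds. Unless $\mathrm{PPAD}\subseteq\mathrm{FP}$, we thus obtain exactly the finite families that admit a pseudo-polynomial algorithm (Corollary~\ref{cor:dich}). For non-negative costs, the setting of~\cite{HT18}, they are the families in which every Pareto-minimal edge changes only two coordinates. This classification does not depend on the recent algorithms of~\cite{FK,Tarski}. Section~\ref{sec:cournot} gives consequences for multimarket oligopolies.

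We do not settle whether games without inverting edges can be solved in time polynomial in the input size and $\log(1/\epsilon)$. A black-box algorithm for Tarski fixed points cannot achieve this, as that problem needs superpolynomially many queries~\cite{CGLRY}.

\section{Preliminaries}

\paragraph{Atomic splittable congestion games.}
A game has a set $N$ of $n$ players and a set $E$ of $m\ge2$ resources. Player $i$ picks a vector $x_i$ from a nonempty rational polytope $P_i\subseteq\R^E_{\ge0}$. The load of resource $e$ is $x_e=\sum_i x_{i,e}$, and player $i$ pays
\[\pi_i(x)=\sum_{e\in E}c_{i,e}(x_e)\,x_{i,e}.\]
Throughout, every $c_{i,e}\colon\R_{\ge0}\to\R$ is convex, non-decreasing and $L$-Lipschitz, and $\|y\|_1\le\delta$ for all $i$ and $y\in P_i$. Here $L$ and $\delta$ are given positive rationals. Loads never exceed $n\delta$, so it is enough to have these properties on $[0,n\delta]$ and to continue the costs with slope $L$. We call the game \emph{smooth} if, in addition, every $c_{i,e}$ has an $L$-Lipschitz derivative.

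\begin{definition}
A profile $x$ is an \emph{$\epsilon$-approximate equilibrium} if $\pi_i(x)\le\pi_i(y,x_{-i})+\epsilon$ for all $i\in N$ and $y\in P_i$.
\end{definition}

Decreasing $\epsilon$ if necessary, we assume $\kappa=L\delta^2/\epsilon\ge1$.

\paragraph{Model of computation.}
Costs can be evaluated exactly at rational points in polynomial time. Each $P_i$ is given by a linear optimization oracle and a bound on the encoding length of its vertices. This covers systems of inequalities and, by the greedy algorithm, polymatroids with a rank oracle. The \emph{input size} includes $n$, $m$, this bound and the binary lengths of $L$, $\delta$ and $\epsilon$.

A strictly convex quadratic function with rational coefficients can be minimized exactly over $P_i$ in polynomial time. Indeed, its minimizer is also the minimizer over the affine hull of a face, so it is a rational vector of polynomial length. The ellipsoid method approximates it, and continued fractions recover it~\cite{GLS}.

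\paragraph{Edge directions.}
An \emph{edge} of a polyhedron is a one-dimensional face, bounded or not; a segment is its own edge. Write $\chi_e$ for the unit vector of $e$. A vector with three or more nonzero entries is both inverting and amplifying. Hence:
\begin{itemize}
\item the non-inverting vectors are the multiples of $\chi_e$ and of $\chi_e-\lambda\chi_f$ with $\lambda>0$;
\item the non-amplifying vectors are the multiples of $\chi_e$ and of $\chi_e\pm\chi_f$.
\end{itemize}
The edges of a polymatroid base polytope have directions $\chi_e-\chi_f$~\cite{Fuj}. If we multiply its coordinates by positive weights $w_{i,e}$, the edges remain non-inverting. For example, $\{y\ge0:\sum_e y_e/w_{i,e}=1\}$ describes a divisible job on unrelated machines. Bisubmodular polytopes~\cite{Fuj}, which include those of delta-matroids, have no amplifying edges. They can express complementarities, as in $\{0\le y_e\le y_f\le1\}$.

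An edge of a polytope $P$ is \emph{efficient} (or Pareto-minimal) if it is the set of minimizers over $P$ of a linear function with strictly positive coefficients. Its direction then has entries of both signs. Let $P^\uparrow=P+\R^E_{\ge0}$. The face of $P^\uparrow$ minimizing a vector $a\ge0$ is the corresponding face of $P$ plus the cone generated by $\{\chi_e:a_e=0\}$. So every edge of $P^\uparrow$ is either an efficient edge of $P$ or a ray parallel to a unit vector.

\begin{definition}\label{def:classes}
A game is \emph{non-inverting} if for every player $i$, either $P_i$ has no inverting edge, or her costs are non-negative and $P_i$ has no efficient inverting edge. \emph{Non-amplifying} games are defined in the same way.
\end{definition}

\paragraph{Fixed-point algorithms.}
We use the following two results.

\begin{theorem}[{\cite[Theorem 1]{FK}}]\label{thm:FK}
Let $F\colon[0,1]^m\to[0,1]^m$ satisfy $\|F(t)-F(t')\|_1\le\|t-t'\|_1$, and suppose that $F$ can be evaluated at dyadic points to any requested precision. For $0<\alpha<1$, a deterministic algorithm finds a dyadic $t$ with $\|F(t)-t\|_1\le\alpha$, using a number of evaluations and bit operations that is polynomial in $m$ and $\log(1/\alpha)$.
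\end{theorem}

\begin{theorem}[\cite{Tarski}]\label{thm:T}
A fixed point of an order-preserving self-map of $\{1,\dots,J\}^m$, given by an evaluation oracle, can be found in time $(\log J)^{O(\log^2m)}$, for $J\ge4$ and $m\ge2$.
\end{theorem}

\section{Load Estimates and Approximate Equilibria}\label{sec:alg}
A general polytope has no natural packet size, so we discretize an estimate of the loads and leave the strategies continuous. Section~\ref{sec:cond} shows that an estimate that nearly reproduces itself yields an approximate equilibrium. Section~\ref{sec:sens} describes how the players react when the estimate changes, and Section~\ref{sec:comp} derives the algorithms.

\subsection{Equilibrium Conditions for Load Estimates}\label{sec:cond}
Fix rationals $h,r>0$ and define the regularized slope
\[b_{i,e}(\tau)=\frac{c_{i,e}(\tau+h)-c_{i,e}(\tau)}{h}+r .\]
This function is non-decreasing and $(L/h)$-Lipschitz, and it takes values in $[r,L+r]$. For an \emph{estimate} $t\in\R^E_{\ge0}$, the \emph{response} of player $i$ and the resulting load vector are
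\begin{equation}\label{eq:resp}
x_i(t)=\argmin_{y\in P_i}\sum_{e\in E}\Bigl(c_{i,e}(t_e)\,y_e+\tfrac12 b_{i,e}(t_e)\,y_e^2\Bigr),
\qquad X(t)=\sum_{i\in N}x_i(t).
\end{equation}
Both can be computed exactly in polynomial time.

\begin{lemma}\label{lem:regret}
Let $\|X(t)-t\|_\infty\le k$. In the profile $x=(x_i(t))_{i\in N}$, no player can gain more than
\[r\delta^2+L\delta h+2L\delta k\]
by deviating. In a smooth game, no player can gain more than $r\delta^2+L\delta^2h+L(m+\delta)k^2$.
\end{lemma}

\begin{proof}
Fix $i$ and $y\in P_i$. Write $p=x_i(t)$, $u=y-p$, $c_e=c_{i,e}$ and $b_e=b_{i,e}(t_e)$. The optimality of $p$ in~\eqref{eq:resp} gives
\begin{equation}\label{eq:vi}
\sum_e\bigl(c_e(t_e)+b_ep_e\bigr)u_e\ge0 .
\end{equation}
We also use that $p_eu_e\le p_ey_e$ and $\sum_ep_ey_e\le\delta^2$.

For the first bound, extend $c_e$ to negative arguments by the constant $c_e(0)$. It remains convex, non-decreasing and $L$-Lipschitz. Put $\beta_e=b_e-r\in[0,L]$. For all $v\in\R$ we have
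\[c_e(t_e+v)\ge c_e(t_e)+\beta_ev-Lh ,\]
by convexity if $v\notin(0,h)$ and by monotonicity otherwise. Therefore
\begin{align*}
\pi_i(y,x_{-i})-\pi_i(x)
&\ge\sum_e\bigl(y_ec_e(t_e+u_e)-p_ec_e(t_e)\bigr)-2L\delta k\\
&\ge\sum_e\bigl(c_e(t_e)+\beta_ey_e\bigr)u_e-L\delta h-2L\delta k\\
&\ge\sum_e\bigl(c_e(t_e)+\beta_ep_e\bigr)u_e-L\delta h-2L\delta k .
\end{align*}
The first step uses $|x_e-t_e|\le k$, and the last uses $\beta_eu_e^2\ge0$. By~\eqref{eq:vi}, the last sum is at least $-r\sum_ep_eu_e\ge-r\delta^2$.

For the second bound, put $\mu_e=c_e(t_e)+p_ec_e'(t_e)$. As $0\le b_e-c_e'(t_e)\le Lh+r$, inequality~\eqref{eq:vi} yields $\sum_e\mu_eu_e\ge-(Lh+r)\delta^2$. The function $\varphi_e(v)=(p_e+v)c_e(x_e+v)$ is convex for $v\ge-p_e$, with derivative
\[\varphi_e'(v)=c_e(x_e+v)+(p_e+v)c_e'(x_e+v).\]
Since $|x_e-t_e|\le k$, we have $\varphi_e'(v)\ge\mu_e$ for $v\ge k$ and $\varphi_e'(v)\le\mu_e$ for $v\le-k$. Moreover, $\varphi_e'$ is non-decreasing and $|\varphi_e'(0)-\mu_e|\le L(1+p_e)k$. Integrating from $0$ to $u_e$ gives
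\[\varphi_e(u_e)-\varphi_e(0)\ge\mu_eu_e-L(1+p_e)k^2 .\]
Summing over $e$ proves the claim.
\end{proof}

Unless stated otherwise, we choose
\begin{equation}\label{eq:par}
r=\frac{\epsilon}{4\delta^2},\qquad h=k=\frac{\epsilon}{4L\delta}.
\end{equation}
Then every estimate with $\|X(t)-t\|_\infty\le k$ yields an $\epsilon$-approximate equilibrium.

\subsection{Edge Directions and Sensitivity}\label{sec:sens}
The next lemma replaces the exchange properties of polymatroids.

\begin{lemma}\label{lem:qp}
Let $Q\subseteq\R^E$ be a pointed polyhedron that has no inverting edge or has no amplifying edge. Fix $b\in\R^E_{>0}$, and let $y(a)$ minimize $\sum_f(a_fy_f+\frac12b_fy_f^2)$ over $Q$. For $\sigma\ge0$ and $e\in E$, the vector $z=y(a+\sigma\chi_e)-y(a)$ satisfies $-\sigma/b_e\le z_e\le0$. Moreover:
\begin{enumerate}[(i)]
\item if $Q$ has no inverting edge, then $z_f\ge0$ for all $f\ne e$;
\item if $Q$ has no amplifying edge, then $\sum_{f\ne e}|z_f|\le-z_e$.
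\end{enumerate}
\end{lemma}

\begin{proof}
For a face $F$ of $Q$, let $V_F$ be the linear space parallel to $F$. The minimizer over the affine hull of $F$, for the linear term $a+\sigma\chi_e$, is an affine function of $\sigma$. Its slope is the unique vector $w$ such that
\begin{equation}\label{eq:slope}
w\in V_F\qquad\text{and}\qquad\chi_e+(b_fw_f)_{f\in E}\ \perp\ V_F .
\end{equation}
If $y(a+\sigma\chi_e)$ lies in the relative interior of $F$, it equals this minimizer. It also depends continuously on $\sigma$, being a projection onto $Q$ in a weighted Euclidean norm. A continuous selection from finitely many affine functions of one variable is piecewise affine. Hence $z$ is a non-negative combination of solutions of~\eqref{eq:slope}, with coefficients that sum to $\sigma$. It suffices to prove the claims for each such $w$, with $\sigma=1$.

The space $V_F$ is spanned by the directions of the edges of $F$, and each of them has at most two nonzero entries. Form a graph on $E$ by joining $f$ and $g$ whenever one of these directions has support $\{f,g\}$. Then $V_F$ is a direct sum of subspaces, one for each component. Let $A$ be the component of $e$ and let $V\subseteq\R^A$ be its summand. By~\eqref{eq:slope}, $w$ vanishes outside $A$. A spanning tree of $A$ supplies $|A|-1$ linearly independent vectors of $V$, so $V$ is $\R^A$ or a hyperplane in $\R^A$.

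If $V=\R^A$, then $w=-\chi_e/b_e$ and all claims hold. Otherwise let $\nu\in\R^A$ be a normal of $V$ and put $\Lambda=\sum_{f\in A}\nu_f^2/b_f$. Substitution shows that~\eqref{eq:slope} is solved by
\[w_e=-\frac1{b_e}+\frac{\nu_e^2}{b_e^2\Lambda},\qquad
w_f=\frac{\nu_e\nu_f}{b_eb_f\Lambda}\quad(f\in A\setminus\{e\}).\]
In particular $-1/b_e\le w_e\le0$. Every edge direction $u$ of $F$ with support $\{f,g\}\subseteq A$ satisfies $\nu_fu_f+\nu_gu_g=0$, and $A$ is connected. In case (i), all entries of $\nu$ therefore have the same sign, so $w_f\ge0$ for $f\neq e$. In case (ii), they all have the same absolute value, say $1$, so
\[\sum_{f\ne e}|w_f|=\frac{\Lambda-1/b_e}{b_e\Lambda}=-w_e.\qedhere\]
\end{proof}

To apply the lemma to responses, define for $\tau,s\ge0$
\[g_e(\tau,s)=(n+1)s+\delta\sum_{i\in N}\Bigl(1-\frac{b_{i,e}(\tau)}{b_{i,e}(\tau+s)}\Bigr),
\qquad K=n+1+\frac{n\delta L}{hr}.\]
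The function $g_e(\tau,\cdot)$ vanishes at $0$ and is increasing. It is $K$-Lipschitz, because each $b_{i,e}$ is non-decreasing, $(L/h)$-Lipschitz and at least $r$. With the choice~\eqref{eq:par}, we have $K=n+1+16n\kappa^2$.

\begin{lemma}\label{lem:sens}
Consider a non-inverting or a non-amplifying game. Let $t\ge0$, $s\ge0$ and $Z=X(t+s\chi_e)-X(t)$. Then
\[Z_e\le0\qquad\text{and}\qquad s-Z_e\le g_e(t_e,s)\le Ks .\]
In a non-inverting game, $Z_f\ge0$ for all $f\ne e$. In a non-amplifying game, $\sum_{f\ne e}|Z_f|\le-Z_e$.
\end{lemma}

\begin{proof}
Fix a player $i$. Put $Q=P_i$ in the first case of Definition~\ref{def:classes} and $Q=P_i^\uparrow$ in the second. Then $Q$ has no edge of the excluded kind. In the second case the objective in~\eqref{eq:resp} is strictly increasing in every coordinate on $\R^E_{\ge0}$. So in both cases the responses of $i$ are minimizers over $Q$.

Let $(a,b)$ and $(a',b')$ be the coefficient vectors in~\eqref{eq:resp} at $t$ and at $t+s\chi_e$, and let $p$ and $p'$ be the responses. The coefficients differ only at $e$. Put $\tilde a=a-(b'_e-b_e)p_e\chi_e$. The objectives given by $(a,b)$ and $(\tilde a,b')$ have the same gradient at $p$, so $p$ minimizes the latter too. Now $a'=\tilde a+\sigma\chi_e$, where
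\[\sigma=a_e'-a_e+(b_e'-b_e)p_e\ge0 .\]
Convexity of $c_{i,e}$ gives $a'_e-a_e\le sb_e'$, and thus $\sigma/b_e'\le s+\delta(1-b_e/b_e')$. Apply Lemma~\ref{lem:qp} with $b'$ to $z=p'-p$ and sum over the players.
\end{proof}

\subsection{Computing Approximate Equilibria}\label{sec:comp}

\begin{theorem}\label{thm:ascend}
An $\epsilon$-approximate equilibrium of a non-inverting game can be computed in
\[O\bigl(\kappa\cdot n(n+m\log2\kappa)\bigr)\]
rounds, each of which solves $n$ convex quadratic programs and takes polynomial time. If the game is smooth, $O\bigl(\sqrt{(m+\delta)\kappa}\cdot n(n+m\log2\kappa)\bigr)$ rounds suffice.
\end{theorem}

\begin{proof}
Let $\omega=k/(2K)$. Start with $t=0$ and repeat the following round.
\begin{enumerate}
\item Compute $X(t)$. If $X_e(t)\le t_e+k$ for all $e$, return $(x_i(t))_{i\in N}$.
\item Otherwise choose $e$ with $X_e(t)>t_e+k$. Find the least positive multiple $s$ of $\omega$ with $g_e(t_e,s)\ge k/2$, and add $s$ to $t_e$.
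\end{enumerate}
As $g_e(t_e,s)\ge s$, the number $s$ is among the first $\lceil K\rceil$ multiples of $\omega$, and binary search finds it. Its minimality gives $g_e(t_e,s)\le k/2+K\omega=k$.

We claim that $X(t)\ge t$ throughout. This holds at $t=0$. By Lemma~\ref{lem:sens}, a round lowers $X_e(t)-t_e$ by at most $k$ for the chosen resource, and does not lower it for any other. This proves the claim. It follows that $\|t\|_1\le\|X(t)\|_1\le n\delta$. As $t$ consists of multiples of $\omega$, its encoding length stays polynomial. It also follows that $\|X(t)-t\|_\infty\le k$ on termination, so the output is correct by Lemma~\ref{lem:regret}.

To count the rounds, consider the potential
\[\Psi(t)=(n+1)\|t\|_1+\delta\sum_{i\in N}\sum_{e\in E}\ln\frac{b_{i,e}(t_e)}{r}.\]
It stays between $0$ and $n\delta\bigl(n+1+m\ln(1+L/r)\bigr)$. Since $\ln v\ge1-1/v$, each execution of step~2 raises it by at least $g_e(t_e,s)\ge k/2$. Step~2 is therefore executed at most
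\[\frac{2\delta}{k}\,n\bigl(n+1+m\ln(1+L/r)\bigr)\]
times. The choice~\eqref{eq:par} has $\delta/k=L/r=4\kappa$, which gives the first bound.

For a smooth game, keep $r$, take $h=\epsilon/(4L\delta^2)$, and let $k$ be a power of two with $\epsilon/8\le L(m+\delta)k^2\le\epsilon/2$. The output is correct by the second part of Lemma~\ref{lem:regret}, and now $\delta/k\le\sqrt{8(m+\delta)\kappa}$.
\end{proof}

For high accuracy we return to the parameters~\eqref{eq:par} and use the map
\[\Phi(t)=t+\frac{X(t)-t}{K}.\]
It sends the cube $[0,n\delta]^E$ to itself, since $\Phi(t)$ is a convex combination of $t$ and $X(t)$. By Lemma~\ref{lem:regret}, it suffices to find $t$ with
\begin{equation}\label{eq:goal}
\|\Phi(t)-t\|_\infty\le k/K .
\end{equation}
In the notation of Lemma~\ref{lem:sens}, the vector $\Phi(t+s\chi_e)-\Phi(t)$ has the entries
\begin{equation}\label{eq:diff}
s-\frac{s-Z_e}{K}\ge0\quad\text{at }e,\qquad\frac{Z_f}{K}\quad\text{at }f\ne e .
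\end{equation}

\begin{theorem}\label{thm:quasi}
An $\epsilon$-approximate equilibrium of a non-inverting game can be computed in time $(\log 4n\kappa)^{O(\log^2m)}$ times a polynomial in the input size.
\end{theorem}

\begin{proof}
All entries in~\eqref{eq:diff} are non-negative, so $\Phi$ preserves the coordinatewise order. Divide each side of the cube into $\lceil Kn\delta/k\rceil=\lceil4n\kappa K\rceil$ equal parts. Applying $\Phi$ and rounding down to this grid is an order-preserving self-map of the grid. Its fixed points satisfy~\eqref{eq:goal}, and Theorem~\ref{thm:T} finds one.
\end{proof}

\begin{theorem}\label{thm:poly}
An $\epsilon$-approximate equilibrium of a non-amplifying game can be computed in time polynomial in the input size. In particular, the dependence on $L$, $\delta$ and $\epsilon$ is polynomial in their binary lengths.
\end{theorem}

\begin{proof}
By~\eqref{eq:diff} and Lemma~\ref{lem:sens},
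\[\|\Phi(t+s\chi_e)-\Phi(t)\|_1\le s-\frac{s-Z_e}{K}-\frac{Z_e}{K}=\Bigl(1-\frac1K\Bigr)s .\]
Changing one coordinate at a time, we see that $\Phi$ is an $\ell_1$-contraction with factor $1-1/K$. Apply Theorem~\ref{thm:FK} to $t\mapsto\Phi(n\delta t)/(n\delta)$ with $\alpha=1/(4n\kappa K)$. After rescaling, its output satisfies~\eqref{eq:goal}.
\end{proof}

A bound polynomial in the input size and $\kappa$ does not need Theorem~\ref{thm:FK}. Iterate $\Phi$ from $0$, rounding down to multiples of $k/(4mK^2)$ after each step. The fixed point $t^*=X(t^*)$ has $\|t^*\|_1\le n\delta$, so the $j$th iterate is within $\ell_1$-distance $(1-1/K)^jn\delta+k/(4K)$ of $t^*$. For $j\ge K\ln(16n\kappa K)$ this distance is at most $k/(2K)$, which implies~\eqref{eq:goal}.

\section{Hardness for All Other Strategy Spaces}\label{sec:hard}
Let $\Gamma$ be a family of rational polytopes, each contained in a non-negative orthant. A \emph{copy} of $P\in\Gamma$ is obtained by assigning the coordinates of $P$ to distinct resources and setting all other coordinates to zero. In a \emph{$\Gamma$-game}, every strategy space is a copy of a member of $\Gamma$. Copies are not rescaled.

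Suppose that some member of $\Gamma$ has an amplifying edge and that some member, possibly the same, has an inverting edge. We first turn players on these edges into threshold elements, and then combine them into logical gates. In this section, ``constant'' means depending only on the two polytopes and their chosen edges.

\subsection{Threshold Networks}
Write each of the two edges as $\{v+\zeta u:\zeta\in[-1,1]\}$. After renumbering the coordinates and changing the sign of $u$ if necessary, we obtain two types of players.
\begin{itemize}
\item An \emph{amplifier} has $u_1<0$ and $\lambda:=\sum_{j\ge2}|u_j|/|u_1|>1$. Her \emph{outputs} are the coordinates $j\ge2$ with $u_j\ne0$. Let $q$ be their number.
\item An \emph{inverter} has $u_2\le u_1<0$. Her only output is coordinate $2$.
\end{itemize}
Let the integer $B\ge1$ bound the $\ell_1$-norm on both polytopes, and put $\eta=B+2$.

A \emph{network} is a finite set of such players, each with a rational \emph{threshold} $\theta_i$ and a copy of her polytope. A player \emph{reads} the resource assigned to her first coordinate and \emph{writes} the resources assigned to her outputs. Her other coordinates are assigned to private resources. Let $v_i,u_i\in\R^E$ be her copies of $v$ and $u$. For a resource $e$ and $z\in[-1,1]^N$, put
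\[R_e=\sum_{i\text{ reads }e}|u_{i,e}|,\qquad W_e(z)=\sum_{i\text{ writes }e}z_iu_{i,e}.\]
We call $z$ \emph{consistent} if, for every player $i$ and the resource $e$ that she reads,
\begin{equation}\label{eq:cons}
W_e(z)\ge\theta_i+R_e+\eta\ \Rightarrow\ z_i=1,\qquad
W_e(z)\le\theta_i-R_e-\eta\ \Rightarrow\ z_i=-1 .
\end{equation}

\begin{lemma}\label{lem:round}
For every constant integer $U\ge1$ there is a constant $\epsilon_0>0$ with the following property. Consider a network in which every resource is assigned to at most $U$ players and $|\theta_i|\le U$ for all $i$. In polynomial time one can choose affine costs, with slopes in $\{0,1\}$ and intercepts bounded by a constant, such that every $\epsilon_0$-approximate equilibrium yields a consistent vector in polynomial time. If both edges are efficient, the costs are non-negative.
\end{lemma}

\begin{proof}
For each type choose a rational vector $a$ whose minimizers over the polytope form the chosen edge. Scale it so that $a\cdot w\ge a\cdot v+1$ for every vertex $w$ off the edge. If the edge is efficient, take all entries of $a$ to be at least $1$. Let $a_i\in\R^E$ be the copy belonging to player $i$. Put $o_e=\sum_iv_{i,e}$, $T=U(B+1)+B$ and $M=TB+1$, and define
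\[c_{i,e}(\tau)=\begin{cases}Ma_{i,e}+\tau-o_e-\theta_i&\text{if $i$ reads $e$,}\\ Ma_{i,e}&\text{otherwise.}\end{cases}\]
If both edges are efficient, these costs are non-negative, because $o_e+\theta_i\le T\le M$. Choose a rational $\epsilon_0>0$ with $B\epsilon_0(1+1/|u_1|)\le1/U$ for both types.

Let $x$ be an $\epsilon_0$-approximate equilibrium. Fix a player $i$ who reads $e$, and put $D=x_e-o_e-\theta_i$. Deviating to $y\in P_i$ gains her
\begin{equation}\label{eq:gain}
\pi_i(x)-\pi_i(y,x_{-i})=Ma_i\cdot(x_i-y)+(D+y_e)(x_{i,e}-y_e),
\end{equation}
and here $|D+y_e|\le T$. Write $x_i=(1-\alpha)(v_i+\zeta u_i)+\alpha w$, where $\alpha\in[0,1]$, $\zeta\in[-1,1]$ and $w$ is a convex combination of vertices off the edge. If there are no such vertices, take $\alpha=0$ and omit $w$. Define
\[z_i=\begin{cases}1&\text{if }D\ge B+1,\\-1&\text{if }D\le-B-1,\\ \zeta&\text{otherwise,}\end{cases}\]
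and consider the deviation $y=v_i+z_iu_i$.

We have $x_i-y=\alpha(w-y)+(1-\alpha)(\zeta-z_i)u_i$. The first summand contributes at least $\alpha(M-TB)=\alpha$ to~\eqref{eq:gain}. Since $a_i\cdot u_i=0$, the second contributes $(1-\alpha)(D+y_e)(z_i-\zeta)|u_1|$. In the three cases above we have $D+y_e\ge1$, $D+y_e\le-1$ and $z_i=\zeta$, respectively. Hence
\[\epsilon_0\ge\alpha+(1-\alpha)\,|z_i-\zeta|\,|u_1| ,\]
and so $\|x_i-v_i-z_iu_i\|_\infty\le B\epsilon_0(1+1/|u_1|)\le1/U$.

This estimate holds for every player. Each player assigned to $e$ either reads or writes it, so summing gives $|x_e-o_e-W_e(z)|\le R_e+1$. The two premises in~\eqref{eq:cons} therefore imply $D\ge B+1$ and $D\le-B-1$, respectively. Thus $z$ is consistent.
\end{proof}

By~\eqref{eq:cons}, a signal is only guaranteed to control readers whose total weight $R_e$ is smaller than the signal. The amplifier makes up for this loss.

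A \emph{wire} from $e$ to $f$ is a part of a network with two distinguished groups of players. The \emph{head} players read $e$ and share an arbitrary threshold. The \emph{tail} players write $f$. All other coordinates of the wire's players are assigned to internal resources, which nobody outside the wire uses. The \emph{head weight} is $H=\sum_{i\in\text{head}}|u_{i,e}|$ and the \emph{tail weight} is $S=\sum_{i\in\text{tail}}|u_{i,f}|$. The \emph{signal} of the wire is $\sum_{i\in\text{tail}}z_iu_{i,f}$, and it always lies in $[-S,S]$. The wire has \emph{sign} $s\in\{\pm1\}$ if its signal is $s\xi S$ whenever $z$ is consistent and all head players have $z_i=\xi\in\{\pm1\}$.

\begin{lemma}\label{lem:wire}
There are constants $H$ and $S\ge4H+2\eta$ such that wires of both signs exist with head weight $H$, tail weight $S$ and a constant number of players. All thresholds outside the head are $0$.
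\end{lemma}

\begin{proof}
Say that an internal resource $g$ \emph{carries} $\sigma\in\R$ if $W_g(z)=\xi\sigma$ whenever $z$ is consistent and all head players have the value $\xi\in\{\pm1\}$. Put $C=\eta+B$.

Suppose that $g$ carries $\sigma$ with $|\sigma|\ge C$. A \emph{layer} on $g$ consists of $\lfloor(|\sigma|-\eta)/|u_1|\rfloor$ players of one type. They are the only readers of $g$, they have threshold $0$, and they assign their outputs to resources in the same way. Then $|\sigma|-C\le R_g\le|\sigma|-\eta$, so~\eqref{eq:cons} forces $z_i=\xi\operatorname{sgn}\sigma$ for all of them. Through output $j$, the layer thus contributes $\xi\sigma_j$ to the resource that it writes, where
\[\operatorname{sgn}\sigma_j=\operatorname{sgn}(\sigma u_j),\qquad|\sigma_j|\ge(|\sigma|-C)\frac{|u_j|}{|u_1|}.\]
In particular, a layer of inverters reverses the sign and loses at most $C$ in absolute value.

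A \emph{stage} on $g$ begins with a layer of amplifiers that writes $q$ new resources. Each of these is followed by one layer of inverters, or by two consecutive layers joined by a new resource. The last layers of the $q$ branches write a common new resource $g'$. By choosing between one and two layers, we give all $q$ contributions the same sign, which we may prescribe. Then $g'$ carries a number $\sigma'$ of that sign with
\[|\sigma'|\ge\lambda(|\sigma|-C)-2qC .\]
As $\lambda>1$, there is a constant $\sigma_0\ge C$ such that $|\sigma|\ge\sigma_0$ has two consequences. First, every amplifier output has $|\sigma_j|\ge2C$, so all layers of the stage are defined. Second, $|\sigma'|\ge|\sigma|+1$.

From now on $u$ refers to the inverter. The head consists of $\lceil\sigma_0/|u_2|\rceil$ inverters that write a common new resource. This resource carries a number of absolute value at least $\sigma_0$, and the head weight $H$ is now fixed. Let $\ell=\lceil(4H+2\eta)/|u_2|\rceil$ and $S=\ell|u_2|$. After a constant number of stages we reach a resource that carries a number of sign $-s$ and absolute value at least $S+\eta$. The tail consists of $\ell$ inverters that read this resource. Since $\ell|u_1|\le S$, they all have $z_i=-s\xi$. The signal is then $-s\xi\ell u_2=s\xi S$.
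\end{proof}

\subsection{The Dichotomy}
An instance of \textsc{Pure-Circuit} consists of variables and gates, where each variable is the output of exactly one gate. A solution gives each variable a value in $\{0,1,\bot\}$ subject to two rules.
\begin{itemize}
\item A \textsc{nor} gate has two inputs and one output. If both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
\item A \textsc{purify} gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal the input.
\end{itemize}
Finding a solution is PPAD-complete~\cite{DFHM}.

\begin{theorem}\label{thm:hard}
Suppose that $\Gamma$ has a member with an inverting edge and a member with an amplifying edge. There is a constant $\epsilon_0>0$ such that computing an $\epsilon_0$-approximate equilibrium of a $\Gamma$-game is PPAD-hard. This holds for player-specific affine costs with slopes in $\{0,1\}$, and with $\delta$, the intercepts and the number of players per resource bounded by constants. If both edges are efficient, it holds with non-negative costs.
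\end{theorem}

\begin{proof}
Take an instance of \textsc{Pure-Circuit}. We may assume that each variable is used as an input at most once. Indeed, a variable that is used more often can be distributed by a tree of \textsc{purify} gates. The leaves equal the variable whenever it is $0$ or $1$, so a solution of the new instance restricts to a solution of the old one.

Create one resource for each gate. For each variable, lay a wire from Lemma~\ref{lem:wire} from the gate that outputs it to the gate that uses it, or to a new resource if it is unused. The wire leaving a \textsc{nor} gate has sign $-1$ and head threshold $-S$. The two wires leaving a \textsc{purify} gate have sign $+1$ and head thresholds $-S/2$ and $S/2$. This network has linear size and satisfies the hypothesis of Lemma~\ref{lem:round} for a constant $U$. Equip it with the costs of that lemma, and let $z$ be the consistent vector obtained from an $\epsilon_0$-approximate equilibrium. Give a variable the value $1$ if the signal of its wire is $S$, the value $0$ if it is $-S$, and the value $\bot$ otherwise.

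At the resource $e$ of a \textsc{nor} gate we have $R_e+\eta=H+\eta\le S$. If both inputs are $0$, then $W_e(z)=-2S$. By~\eqref{eq:cons} all head players have the value $-1$, so the output is $1$. If some input is $1$, then $W_e(z)\ge0$. Now all head players have the value $1$, so the output is $0$.

At the resource $e$ of a \textsc{purify} gate we have $R_e+\eta=2H+\eta\le S/2$. If the input is $1$, then $W_e(z)=S$ and both outputs are $1$. If the input is $0$, then $W_e(z)=-S$ and both outputs are $0$. For an arbitrary input, $W_e(z)\ge0$ makes the first output $1$, and $W_e(z)\le0$ makes the second output $0$. Hence all gates are satisfied.
\end{proof}

\begin{corollary}\label{cor:dich}
Assume $\mathrm{PPAD}\not\subseteq\mathrm{FP}$, and let $\Gamma$ be finite. Then $\epsilon$-approximate equilibria of $\Gamma$-games can be computed in time polynomial in the input size and $\kappa$ if and only if no member of $\Gamma$ has an inverting edge or no member has an amplifying edge. For $\Gamma$-games with non-negative costs, such an algorithm exists if and only if every efficient edge of every member changes exactly two coordinates.
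\end{corollary}

\begin{proof}
The first statement follows from Section~\ref{sec:comp} and Theorem~\ref{thm:hard}, in which $\kappa$ is constant. For the second, recall that the direction of an efficient edge has entries of both signs. If it has exactly two nonzero entries, it is not inverting; when this holds for all efficient edges, Theorem~\ref{thm:ascend} applies. An efficient edge that changes more coordinates is both inverting and amplifying, so Theorem~\ref{thm:hard} applies.
\end{proof}

A \emph{clutter} is a nonempty family of subsets of a finite set in which no member contains another. A player who splits one unit of demand among its members chooses from the convex hull of their incidence vectors.

\begin{corollary}
Let $P$ be this convex hull for a clutter that is not the base family of a matroid. For some constant $\epsilon_0>0$, computing an $\epsilon_0$-approximate equilibrium of a $\{P\}$-game with non-negative player-specific affine costs is PPAD-hard.
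\end{corollary}

\begin{proof}
By Theorem~\ref{thm:hard}, it suffices to find an efficient edge that changes at least three coordinates. Suppose there is none. Then every bounded edge of $P^\uparrow$ joins two sets of equal size. Every member of the clutter gives a vertex of $P^\uparrow$, since it is the unique minimizer for small positive weights on its own elements and weight $1$ elsewhere. The vertices and bounded edges of a pointed polyhedron form a connected graph, so all members have the same size. Adding a multiple of the all-ones vector to a linear objective then does not change its minimizers, so every edge of $P$ is efficient. Thus all edges have directions $\chi_e-\chi_f$. By~\cite{GGMS}, a $0/1$ polytope with this property is a matroid base polytope, a contradiction.
\end{proof}

\section{Multimarket Cournot Oligopoly}\label{sec:cournot}
In a multimarket oligopoly, firm $i$ sells a quantity $x_{i,e}\ge0$ on each market $e\in E_i$ and receives $\sum_ep_{i,e}(x_e)x_{i,e}$. We assume that the firm-specific prices $p_{i,e}$ are concave, non-increasing and $L$-Lipschitz. They may be net of constant unit costs, and hence negative. In~\cite{HT18}, production costs are quadratic in the total quantity. Our results also allow a unit sold on market $e$ to consume $w_{i,e}$ units of input, for instance because of losses in transport.

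\begin{corollary}
Suppose that firm $i$ has the capacity constraint $\sum_ew_{i,e}x_{i,e}\le d_i$ and the production cost $\gamma_i(\sum_ew_{i,e}x_{i,e})^2$, for rationals $w_{i,e},d_i>0$ and $\gamma_i\in[0,L]$. Then an $\epsilon$-approximate Cournot--Nash equilibrium can be computed within the bounds of Theorems~\ref{thm:ascend} and~\ref{thm:quasi}, with $\delta=\max_{i,e}\max\{d_i,d_i/w_{i,e}\}$.
\end{corollary}

\begin{proof}
We use the slack construction of~\cite[Section~4]{HT18}. Give firm $i$ a private resource $e_i$ with load $d_i-\sum_ew_{i,e}x_{i,e}$ and cost $c_{i,e_i}(\tau)=\gamma_i(\tau-2d_i)$, and put $c_{i,e}=-p_{i,e}$ on its markets. Then $\pi_i+\gamma_id_i^2$ is the negative of the firm's profit. Its strategy space is the simplex with vertices $d_i\chi_{e_i}$ and $(d_i/w_{i,e})\chi_e$ for $e\in E_i$, which has no inverting edge.
\end{proof}

Joint production shows how narrow the boundary is.

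\begin{corollary}
Fix a rational $\lambda>0$. Suppose that every firm serves two markets of its own choice of instance, sells the quantities $(\tau,\lambda\tau)$ on them for some $\tau\in[0,1]$, and has no further costs. If $\lambda=1$, an $\epsilon$-approximate equilibrium can be computed in polynomial time. If $\lambda\ne1$, the problem is PPAD-hard for a constant $\epsilon$ and firm-specific affine prices.
\end{corollary}

\begin{proof}
The two markets of each firm are fixed by the input, so with $c_{i,e}=-p_{i,e}$ these oligopolies are the $\{P\}$-games for the segment $P$ from $(0,0)$ to $(1,\lambda)$. Its only edge is inverting, and it is amplifying exactly when $\lambda\ne1$. Apply Theorems~\ref{thm:poly} and~\ref{thm:hard}.
\end{proof}

\end{document}
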